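\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Mirror Descent with Space Dilation:\\ A Separate Bound for Every Subset of Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Mirror Descent solves a non-smooth convex problem with a functional constraint in a number of steps governed by the harmonic mean of the squared subgradient norms. We give a method that keeps this bound in every prox setup, with an arbitrarily small loss in the constant. It also obeys a bound of the same form for norms shrunk by space dilation. Consequently, every subset of its steps is bounded in terms of the subgradients in that subset alone. On a Euclidean ball, simultaneously for all bounded sets $\G$, the number of subgradients that fall in $\G$ is nearly bounded by the minimax complexity of the problem class generated by $\G$. The loss is a constant factor in the accuracy and a squared double logarithm in the count. For balls in subspaces the loss is only a constant factor.
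\end{abstract}

\section{Introduction}

A classical way to handle a non-smooth convex constraint is to switch between subgradients of the objective and of the constraint \cite{Polyak}, \cite{NY}. Bayandina \cite{Bayandina} proved that switching Mirror Descent (MD) with adaptive stepsizes finds an $\e$-solution as soon as
\begin{equation}\label{old}
\sum_i \frac{1}{M_i^2}\ \ge\ \frac{2\Theta_0^2}{\e^2}.
\end{equation}
Here $M_i$ is the norm of the $i$th subgradient and $\Theta_0^2$ bounds the prox function at the solution; see also \cite{BDGST}, \cite{Levy}. This gives more than a bound on the total number of steps. For every $L$, at most $\lceil 2L^2\Theta_0^2/\e^2\rceil$ steps have $M_i\le L$, \emph{whatever happens at the other steps}. On the other hand, (\ref{old}) ignores directions, so the method may take order $\e^{-2}$ steps along a single line.

Cutting-plane and bundle methods do use directions. Rodomanov and Nesterov \cite{RN} combine the subgradient and ellipsoid methods. Obozov and Gasnikov \cite{OG} attain the optimal order $n\ln(1+L^2R^2/(n\e^2))$ on an $n$-dimensional ball of radius $R$, and Gladin \cite{Gladin} studies certificates that adapt to the dimension. Rates faster than those of MD are known when the domain and the subgradients have different geometries \cite{BGMM}, \cite{MG}, \cite{Loginov}. These results concern the total number of calls. For sums of functions with known small supports, one can also bound the total \cite{Dong}, or one weighted total chosen in advance \cite{Ghadiri}. We know of no earlier method that extends the step-by-step guarantee in (\ref{old}) from balls to arbitrary sets of subgradients.

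We construct such a method. It satisfies (\ref{old}) with $1/M_i^2$ replaced by
$$\frac{1-\gamma}{M_i^2}+\frac{\gamma}{16\,m_i^2}.$$
Here $\gamma\in[0,1]$ is arbitrary, and $m_i$ is a Euclidean norm of the $i$th subgradient after a dilation along the earlier ones. It decays geometrically when a subgradient recurs. The following statements then hold in a single run, for all subspaces and sets at once.
\begin{itemize}
\item An $r$-dimensional subspace receives $O(r\ln(1/\e))$ subgradients.
\item Outside $O(r\ln^2(1/\e))$ steps, the norms in the harmonic mean can be replaced by Euclidean distances to that subspace, up to a constant factor.
\item On a Euclidean ball, an arbitrary set receives hardly more subgradients than are needed for the problem class it generates.
\end{itemize}
In particular, the objective and each of the constraints are charged only for their own complexity. These are bounds on oracle calls. Each step solves a convex program that is much heavier than a prox step, and the absolute constants are large.

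Several ideas are borrowed. Dilation along subgradients is due to Shor \cite{Shor}. Our potential is built from inscribed ellipsoids \cite{TKE} and regularized log-determinants \cite{Vaidya}, \cite{LSW}, \cite{OG}. Padding the localizer at many scales comes from contextual search \cite{LPS}. The output is formed from an accuracy certificate \cite{NOR}, obtained from deep cuts as in \cite{Loginov}. What we add is a multiscale dilation whose cost is paid, at every step, by the progress of that step.

Section II fixes the setting. Section III presents the method and the main theorem, and Section IV derives the bounds for subsets of steps. Section V shows that they are nearly optimal. Section VI treats several constraints and the dual problem.

\section{Preliminaries and Problem Statement}

Let $\|\cdot\|$ be any norm on $\R^n$, $\|\cdot\|_*$ its dual, and $|\cdot|$ the Euclidean norm. We choose coordinates in which
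$$|x|\le\|x\|\quad\text{for all }x.$$
The $\ell_p$ norms with $p\le2$ have this property already. By John's theorem one can always arrange, in addition, that $|\xi|\le\sqrt n\,\|\xi\|_*$.

Let $\X$ be closed and convex, and let $f,g:\X\to\R$ be convex. The problem is
\begin{equation}\label{problem}
f(x)\to\min_{x\in\X}\qquad\text{s.t.}\quad g(x)\le0,
\end{equation}
and $x_*$ denotes a solution. As in \cite{Bayandina}, the oracle supplies $g(x)$ and subgradients $\nabla f(x)$, $\nabla g(x)$. Values of $f$ are not used. The subgradients are bounded, but no bound is known to the method.

The prox function $d:\X\to\R$ is continuous, $1$-strongly convex with respect to $\|\cdot\|$, and has minimum $0$. Writing $d'(x;v)$ for the directional derivative, we have
\begin{equation}\label{sc}
d(y)\ge d(x)+d'(x;y-x)+\tfrac12\|y-x\|^2 .
\end{equation}
We are given $\e>0$ and $\Theta_0>0$ with $d(x_*)\le\Theta_0^2$.

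For positive definite $n\times n$ matrices put
$$D(H,B)=\tr(HB^{-1})-\ln\det(HB^{-1})-n .$$
This is twice the Kullback--Leibler divergence of $\mathcal N(0,H)$ from $\mathcal N(0,B)$, so $D\ge0$. Adding the same independent Gaussian noise to both distributions cannot increase the divergence. Therefore
\begin{equation}\label{dpi}
D(H+P,B+P)\le D(H,B)\quad\text{for }P\succeq0 .
\end{equation}

We write $[N]=\{0,\dots,N-1\}$ and denote the identity matrix by $\Id$. The letter $C$ stands for absolute constants, which may change from line to line.

\section{Mirror Descent with Space Dilation}

Let $x^i$ be the $i$th query, $\xi_i\ne0$ the subgradient used there, and
$$M_i=\|\xi_i\|_*,\qquad \ell_i(x)=\langle\xi_i,x^i-x\rangle .$$
Fix $\theta=10^{-5}$ and $A_0=0$. Given $A_t\succeq0$, define for every scale $s>0$
$$B_t(s)=\frac{\Id}{s}+\frac{A_t}{s^3},\qquad
\delta_{t,i}(s)=\sqrt{\xi_i^\top B_t(s)^{-1}\xi_i}.$$
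The matrix $sB_t(s)$ is nonincreasing in $s$, and $s^3B_t(s)$ is increasing. Hence
\begin{equation}\label{mono}
\begin{gathered}
\delta_{t,i}(s)^2/s\ \text{ is nondecreasing},\\
\delta_{t,i}(s)^2/s^3\ \text{ is nonincreasing}.
\end{gathered}
\end{equation}
In particular, $\delta_{t,i}$ increases continuously from $0$ to $\infty$. So we may define $p_t>0$ and $A_{t+1}$ by
\begin{equation}\label{pt}
\delta_{t,t}(p_t)=\e,\qquad A_{t+1}=A_t+\frac{\theta p_t^3}{\e^2}\,\xi_t\xi_t^\top .
\end{equation}
The \emph{dilated norm} of $\xi_t$ is $m_t=\e/\sqrt{p_t}$. By (\ref{pt}),
\begin{equation}\label{mt}
m_t^2=\xi_t^\top\big(\Id+A_t/p_t^2\big)^{-1}\xi_t\le|\xi_t|^2 .
\end{equation}

Next we define a correction to the prox function on the open convex set $U_t=\{x:\ell_i(x)>0\text{ for all }i<t\}$. For $\omega\in\R_+^t$ put
\begin{gather*}
H(\omega)=\frac{\Id}{s}+\sum_{i<t}\omega_i\xi_i\xi_i^\top,\\
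\begin{aligned}
F(x,\omega)={}&D\big(H(\omega),B_t(s)\big)\\
&+\sum_{i<t}\omega_i\ell_i(x)\big(\ell_i(x)+2\delta_{t,i}(s)\big),
\end{aligned}\\
\Omega_{t,s}(x)=\min_{\omega\in\R^t_+}F(x,\omega),\qquad
\Omega_t(x)=\int_0^\infty\Omega_{t,s}(x)\,ds .
\end{gather*}
Thus $\Omega_0=0$. Informally, $\Omega_{t,s}(x)$ is the regularized log-volume of the largest ellipsoid centered at $x$ that fits in the cuts after they are padded by $\delta_{t,i}(s)$. It is measured relative to the padding ellipsoid. The proofs do not use this interpretation.

\begin{algorithm}[H]
\caption{Mirror Descent with Space Dilation}\label{alg}
\begin{algorithmic}[1]
\Procedure{DMD}{$\e,\Theta_0^2,d(\cdot),\X,\gamma$}
\State $K_0\gets\{x\in\X:d(x)\le\Theta_0^2\}$, \ $I\gets\emptyset$
\For{$t=0,1,2,\dots$}
  \State $x^t\gets\arg\min_{x\in K_t}\{d(x)-2\gamma\,\Omega_t(x)\}$
  \If{$g(x^t)\le\e$}
     \State $\xi_t\gets\nabla f(x^t)$, \ $I\gets I\cup\{t\}$
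  \Else
     \State $\xi_t\gets\nabla g(x^t)$
  \EndIf
  \State $K_{t+1}\gets\{x\in K_t:\ell_t(x)\ge\e\}$
  \State \textbf{if} $K_{t+1}=\emptyset$ \textbf{then} $N\gets t$, leave the loop
  \State compute $p_t$ and $A_{t+1}$ from (\ref{pt})
\EndFor
\State find $h_0,\dots,h_N\ge0$ with sum $1$ such that
\Statex \hspace{1.5cm} $\sum_{i=0}^N h_i\ell_i(x)<\e$ for all $x\in K_0$
\State\Return $\bar x\gets\sum_{i\in I}h_ix^i\big/\sum_{i\in I}h_i$
\EndProcedure
\end{algorithmic}
\end{algorithm}

A zero subgradient makes $K_{t+1}$ empty, so (\ref{pt}) is applied only to nonzero vectors. Put $J=\{0,\dots,N\}\setminus I$. The analysis rests on a one-step inequality.

\begin{lemma}\label{step}
The function $\Omega_t$ is finite, nonnegative and concave on $U_t$. If $x^t,y\in U_t$, $\ell_t(y)\ge\e$ and $v=y-x^t$, then
\begin{equation}\label{onestep}
\Omega_{t+1}(y)\le\Omega_t(x^t)+\Omega_t'(x^t;v)+\frac{|v|^2}{4}-\frac{p_t}{64}.
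\end{equation}
\end{lemma}

\begin{IEEEproof}
Taking $\omega=0$ gives
$$0\le\Omega_{t,s}(x)\le\ln\det(\Id+A_t/s^2).$$
The right side is integrable, because
\begin{equation}\label{int}
\int_0^\infty\ln(1+\mu/s^2)\,ds=\pi\sqrt\mu\quad\text{for }\mu\ge0 .
\end{equation}
As an infimum of continuous functions of $s$, the integrand $\Omega_{t,s}(x)$ is measurable. So $\Omega_t$ is finite and nonnegative.

\emph{Step 1: moving the point.} Fix $s$ and write $B=B_t(s)$, $\delta_i=\delta_{t,i}(s)$. Up to a term independent of $x$ and $\omega$,
$$F(x,\omega)=-\ln\det H(\omega)+\sum_{i<t}\omega_i(\ell_i(x)+\delta_i)^2 .$$
Since $\delta_i>0$, minimizers in $\omega$ exist and are bounded locally uniformly in $x$.

Take $x,y\in U_t$, $v=y-x$, and a minimizer $\omega$ at $x$. Set
\begin{gather*}
w_i=\omega_i(\ell_i(x)+\delta_i)^2,\qquad
u_i=\frac{\ell_i(y)-\ell_i(x)}{\ell_i(x)+\delta_i}>-1,\\
z_i=\frac1{(1+u_i)^2+u_i^2/8},\qquad\omega_i'=z_i\omega_i,\\
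H'=H(\omega'),\qquad\zeta=v^\top H'v .
\end{gather*}
Then $\langle\nabla_xF(x,\omega),v\rangle=2\sum w_iu_i$. The function
$$\frac{e^{2u}-1-2u}{u^2}=4\int_0^1(1-\tau)e^{2u\tau}d\tau$$
is increasing and equals $1+e^{-2}>9/8$ at $u=-1$. Hence $\ln z_i\ge-2u_i$.

By the Cauchy--Binet formula, $\det H(\omega)$ is a polynomial in $\omega$ with nonnegative coefficients. So $b\mapsto\ln\det H\big((\omega_ie^{b_i})_i\big)$ is convex. By the optimality of $\omega$, its gradient at $b=0$ is $(w_i)_i$. It follows that
$$\ln\det H'-\ln\det H(\omega)\ge\sum w_i\ln z_i\ge-2\sum w_iu_i .$$
Since $w_iz_iu_i^2=\omega_i'\langle\xi_i,v\rangle^2$, we also have
\begin{align*}
\sum\omega_i'(\ell_i(y)+\delta_i)^2&=\sum w_iz_i(1+u_i)^2\\
&=\sum w_i-\tfrac18\big(\zeta-|v|^2/s\big).
\end{align*}
Together these give
\begin{equation}\label{move}
\begin{aligned}
F(y,\omega')\le{}&\Omega_{t,s}(x)+\langle\nabla_xF(x,\omega),v\rangle\\
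&-\tfrac18\big(\zeta-|v|^2/s\big).
\end{aligned}
\end{equation}
Here $\zeta\ge|v|^2/s$, so $\Omega_{t,s}$ has a supergradient at every point. Thus $\Omega_{t,s}$ and $\Omega_t$ are concave.

From now on $x=x^t$. By Danskin's theorem \cite{Danskin}, $\Omega_{t,s}'(x;v)$ is the minimum of $\langle\nabla_xF(x,\omega),v\rangle$ over the minimizers $\omega$. We use in (\ref{move}) a minimizer that attains it.

\emph{Step 2: adding the cut and dilating.} Write $\xi=\xi_t$, $\ell=\ell_t(y)$, $\delta=\delta_{t,t}(s)$ and $a=\theta p_t^3/(\e^2s^3)$, so that $B_{t+1}(s)=B+a\xi\xi^\top$. We bound
$$E(s)=\Omega_{t+1,s}(y)-\Omega_{t,s}(x)-\Omega'_{t,s}(x;v).$$
Use the weights $(\omega',\alpha)$, $\alpha\ge0$, in the definition of $\Omega_{t+1,s}(y)$. From (\ref{move}) and $\delta_{t+1,i}\le\delta_{t,i}$ we get
\begin{equation}\label{general}
\begin{aligned}
E(s)\le{}&D(H'+\alpha\xi\xi^\top,B+a\xi\xi^\top)-D(H',B)\\
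&+\alpha\ell(\ell+2\delta)-\tfrac18\big(\zeta-|v|^2/s\big).
\end{aligned}
\end{equation}
The choice $\alpha=a$ and (\ref{dpi}) yield
\begin{equation}\label{E1}
E(s)\le a\ell(\ell+2\delta).
\end{equation}

Replacing $B$ by $B+a\xi\xi^\top$ in the second argument of $D$ does not increase the trace term, and adds $\ln(1+a\delta^2)$ to the remaining terms. Moreover,
\begin{multline*}
D(H'+\alpha\xi\xi^\top,B)-D(H',B)\\
=\alpha\delta^2-\ln\big(1+\alpha\,\xi^\top H'^{-1}\xi\big).
\end{multline*}
As $\ell=-\langle\xi,v\rangle$, the Cauchy--Schwarz inequality gives $\xi^\top H'^{-1}\xi\ge\ell^2/\zeta$. So (\ref{general}) implies
\begin{equation}\label{general2}
\begin{aligned}
E(s)\le{}&\ln(1+a\delta^2)+\frac{|v|^2}{8s}\\
&+\Big[\alpha(\ell+\delta)^2-\ln\Big(1+\frac{\alpha\ell^2}{\zeta}\Big)-\frac\zeta8\Big].
\end{aligned}
\end{equation}
With $\alpha=0$ we obtain
\begin{equation}\label{E2}
E(s)\le\ln(1+a\delta^2).
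\end{equation}
If $\delta\le\ell$, choose $\alpha\ell^2=\max\{0,\frac14-\zeta\}$ instead. For $\zeta\ge\frac14$ the bracket in (\ref{general2}) is at most $-\frac1{32}$. For $\zeta<\frac14$ it is at most
$$1-\tfrac{33}{8}\zeta+\ln(4\zeta)\le-\ln\tfrac{33}{32}\le-\tfrac1{33}.$$
Thus
\begin{equation}\label{E3}
E(s)\le\ln(1+a\delta^2)+\frac{|v|^2}{8s}-\frac1{33}\quad\text{if }\delta\le\ell .
\end{equation}

\emph{Step 3: integrating over scales.} Define $\sigma$ by $\delta_{t,t}(\sigma)=\ell$. Since $\ell\ge\e$, we have $\sigma\ge p_t$, and (\ref{mono}) gives $\ell^2/\sigma^3\le\e^2/p_t^3$. For $s=\sigma\tau$ this means
$$a\ell^2\le\theta\tau^{-3}.$$
If $\tau\ge1$, then $\delta\le\ell\tau^{3/2}$ by (\ref{mono}), and (\ref{E1}) gives $E(s)\le\theta(\tau^{-3}+2\tau^{-3/2})$. If $\tau<1$, then $\delta^2\le\ell^2\tau$, so $a\delta^2\le\theta\tau^{-2}$. We use (\ref{E3}) for $e^{-2}\le\tau<1$ and (\ref{E2}) for $\tau<e^{-2}$. By (\ref{int}),
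\begin{align*}
\int_0^\infty\! E(s)\,ds&\le\frac{|v|^2}{4}
+\sigma\Big(\frac{9\theta}{2}+\pi\sqrt\theta-\frac{1-e^{-2}}{33}\Big)\\
&\le\frac{|v|^2}{4}+\sigma(0.01-0.026)\le\frac{|v|^2}{4}-\frac{p_t}{64}.
\end{align*}
Difference quotients of concave functions are monotone, so monotone convergence gives $\int_0^\infty\Omega'_{t,s}(x;v)\,ds=\Omega_t'(x;v)$. This proves (\ref{onestep}).
\end{IEEEproof}

By the lemma, $x^t$ minimizes a continuous strongly convex function over a compact convex set, so it is well defined.

\begin{theorem}\label{main}
For every $\gamma\in[0,1]$, Algorithm \ref{alg} terminates, and
\begin{equation}\label{sol}
f(\bar x)-f(x_*)\le\e,\qquad g(\bar x)\le\e .
\end{equation}
It makes $N+1$ oracle calls, where
\begin{equation}\label{new}
\sum_{i\in[N]}\Big(\frac{1-\gamma}{M_i^2}+\frac{\gamma}{16\,m_i^2}\Big)\le\frac{2\Theta_0^2}{\e^2}.
\end{equation}
Equivalently, $N\le2M^2\Theta_0^2/\e^2$, where $N/M^2$ is the left side of (\ref{new}).
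\end{theorem}

\begin{IEEEproof}
Let $\Phi_t=d-2\gamma\Omega_t$. Suppose $K_{t+1}\ne\emptyset$ and put $v=x^{t+1}-x^t$. Since $x^{t+1}\in K_t$, the optimality of $x^t$ gives $\Phi_t'(x^t;v)\ge0$. Since $\ell_t(x^{t+1})\ge\e$, we have $\|v\|\ge\e/M_t$. By (\ref{sc}), (\ref{onestep}) and $|v|\le\|v\|$,
\begin{align*}
\Phi_{t+1}(x^{t+1})-\Phi_t(x^t)&\ge\frac{\|v\|^2}{2}-\frac{\gamma|v|^2}{2}+\frac{\gamma p_t}{32}\\
&\ge\frac{\e^2}{2}\Big(\frac{1-\gamma}{M_t^2}+\frac{\gamma}{16\,m_t^2}\Big).
\end{align*}
Now $\Phi_0(x^0)=0$, and $\Phi_t\le d\le\Theta_0^2$ on $K_t$. By (\ref{mt}) and the boundedness of the subgradients, the increments are bounded away from zero. So the loop ends, and summation gives (\ref{new}).

As $K_0$ is compact and $K_{N+1}$ is empty, $\max_{x\in K_0}\min_{i\le N}\ell_i(x)<\e$. The minimax theorem then provides the weights $h_i$. For $i\in J$ we have $\ell_i(x_*)\ge g(x^i)-g(x_*)>\e$. For $i\in I$ we have $\ell_i(x_*)\ge f(x^i)-f(x_*)$. Since $x_*\in K_0$,
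$$\sum_{i\in I}h_i\big(f(x^i)-f(x_*)\big)<\e-\e\sum_{i\in J}h_i=\e\sum_{i\in I}h_i .$$
The strict inequality forces $\sum_{i\in I}h_i>0$. Now (\ref{sol}) follows from convexity and from $g(x^i)\le\e$ for $i\in I$.
\end{IEEEproof}

For $\gamma=0$, inequality (\ref{new}) is the bound of \cite[Theorem 1]{Bayandina}, with each method evaluated along its own trajectory. A positive $\gamma$ gives up a fraction $\gamma$ of that bound. The next section shows what the second term gives in return.

\section{Bounds for Subsets of Steps}

Let $\gamma>0$, and put
$$\rho^2=\frac{32\Theta_0^2}{\gamma},\qquad\kappa(L)=\frac{L^2\rho^2}{\e^2},\qquad\Lambda(y)=\ln\ln(e^e+y).$$
Theorem \ref{main} and (\ref{mt}) give
\begin{equation}\label{budget}
\sum_{i\in[N]}p_i\le\rho^2,\qquad p_i\ge\frac{\e^2}{|\xi_i|^2}.
\end{equation}

\begin{lemma}\label{count}
If $S\subseteq[N]$ and $p_i\ge p>0$ for all $i\in S$, then
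\begin{equation}\label{det}
|S|\ln(1+\theta)\le\ln\det\Big(\Id+\frac{\theta}{\e^2p^2}\sum_{i\in S}p_i^3\xi_i\xi_i^\top\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $t\in S$ let
$$Z_t=p^2\Id+\frac{\theta}{\e^2}\sum_{i\in S,\,i<t}p_i^3\xi_i\xi_i^\top .$$
Then $Z_t\preceq p_t^2\Id+A_t=p_t^3B_t(p_t)$, so (\ref{pt}) gives $p_t^3\,\xi_t^\top Z_t^{-1}\xi_t\ge\e^2$. Hence adding the term with index $t$ multiplies $\det Z_t$ by at least $1+\theta$.
\end{IEEEproof}

\begin{theorem}\label{subsets}
In any run of Algorithm \ref{alg}, the following hold for all $L>0$ and all subspaces $V$ of dimension $r\ge1$, with $\kappa=\kappa(L)$.

(a) The number of $i\in[N]$ with $\xi_i\in V$ and $|\xi_i|\le L$ is at most
$$C\,r\ln(1+\kappa/r).$$

(b) After at most $Cr\ln^2(1+\kappa)$ indices are removed from $\{i\in[N]:|\xi_i|\le L\}$, the remaining ones satisfy
$$\sum_i\frac{1}{\dist(\xi_i,V)^2}\le\frac{512\,\Theta_0^2}{\gamma\e^2},$$
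where $\dist$ is the Euclidean distance.

(c) For any nonempty $S\subseteq[N]$, let $y_1\ge y_2\ge\dots$ be the eigenvalues of $\frac{\rho^2}{|S|\e^2}\sum_{i\in S}\xi_i\xi_i^\top$. Then
\begin{equation}\label{spectral}
|S|\le C\sum_l\Lambda(y_l)\ln(1+y_l).
\end{equation}
\end{theorem}

\begin{IEEEproof}
(a) The indices in question have $p_i\ge p:=\e^2/L^2=\rho^2/\kappa$. By (\ref{budget}) there are at most $\kappa$ of them, which settles the case $\kappa\le r$.

If $\kappa>r$, discard the at most $r$ indices with $p_i>\rho^2/r$. For the rest, the matrix added to $\Id$ in (\ref{det}) has rank at most $r$. Its trace is at most $\sum(p_i/p)^3\le\kappa^3/r^2$. So the right side of (\ref{det}) is at most $3r\ln(1+\kappa/r)$.

(b) Remove the indices with $m_i>4\dist(\xi_i,V)$. The stated inequality then follows from (\ref{new}).

The removed indices have $p_i\in[\rho^2/\kappa,\rho^2]$. If there are any, then $\kappa\ge1$, and they split into at most $1+\log_2\kappa$ groups of the form $p\le p_i<2p$. For one such group $S$, Lemma \ref{count} gives
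$$|S|\ln(1+\theta)\le\ln\det\Big(\Id+4\theta\sum_{i\in S}\frac{\xi_i\xi_i^\top}{m_i^2}\Big).$$
By Fischer's inequality, this determinant is at most the product of the determinants of the diagonal blocks on $V$ and $V^\perp$. By (\ref{budget}), the first block has eigenvalues at most $1+\kappa$. The log-determinant of the second is at most
$$4\theta\sum_{i\in S}\frac{\dist(\xi_i,V)^2}{m_i^2}\le\frac{\theta|S|}{4}.$$
Since $\ln(1+\theta)\ge3\theta/4$, we get $|S|\le(2r/\theta)\ln(1+\kappa)$. Summing over the groups proves (b).

(c) Let $k=|S|$ and $s=2\rho^2/k$. By (\ref{budget}), at least $k/2$ indices of $S$ have $p_i\le s$. Put $b_0=0$ and $b_{j+1}=1+5b_j/4$, and split these indices into the groups
$$se^{-b_{j+1}}<p_i\le se^{-b_j},\qquad j\ge0 .$$
In group $j$, with $p=se^{-b_{j+1}}$,
$$\frac{\theta p_i^3}{p^2}\le\theta se^{2-b_j/2}\le e^{-b_j/2}\frac{\rho^2}{k}.$$
Applying Lemma \ref{count} to each group gives
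$$\frac k2\ln(1+\theta)\le\sum_l\sum_{j\ge0}\ln\big(1+e^{-b_j/2}y_l\big).$$
Since $b_j=4((5/4)^j-1)$, at most $C\Lambda(y_l)$ values of $j$ have $e^{-b_j/2}y_l>1$. Each contributes at most $\ln(1+y_l)$. Since $b_{j+1}-b_j\ge1$, the other terms sum to at most $C\min\{1,y_l\}$. This proves (\ref{spectral}).
\end{IEEEproof}

No bound in Theorem \ref{subsets} involves the subgradients outside the set being counted. In the Euclidean setup with fixed $\gamma$, the bound in (a) has the order of the minimax complexity of an $r$-dimensional problem \cite{BGP}, \cite{OG}. For a general norm in John's coordinates, one may take for $L$ the dual norm bound times $\sqrt n$, so $n$ enters (a) only under the logarithm.

As an example for (c), suppose the $\xi_i$, $i\in S$, lie in a centered ellipsoid with semiaxes $Lj^{-a}$, $j\ge1$, where $a>0$. The orientation is arbitrary. Then $\sum_{l\ge j}y_l\le\kappa j^{-2a}$, so $y_l=O_a(\kappa\, l^{-1-2a})$, and (\ref{spectral}) gives $|S|=O_a(\kappa^{1/(1+2a)})$. The rule (\ref{old}) gives only $O(\kappa)$.

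\section{Optimality for Every Set of Subgradients}

In this section $\X=\{x:|x|\le R\}$, $d(x)=|x|^2/2$, $\Theta_0^2=R^2/2$ and $\gamma=1/2$. Thus $\rho^2=32R^2$.

For a nonempty bounded set $\G\subset\R^n$, consider the convex functions on $\R^n$ whose subgradients lie in $\mathrm{conv}(\G\cup-\G)$. Let $\mathcal C(\G,\e)$ be one plus the least number of calls with which a randomized method finds, with probability at least $1/2$, an $\e$-minimizer over $\X$ of each such function. This method knows $\G$, receives both values and subgradients, and faces no functional constraint.

The next lemma is a form of the classical lower bound on a cube \cite{NY}, and its proof follows the sign-guessing argument of \cite{BGP}. We include it because we need to allow queries outside the cube. Transferring such a bound through a shattered set of vectors is an idea of \cite{SS}.

\begin{lemma}\label{cube}
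Let $q,\nu\ge1$ be integers. There is a finite family of convex functions $\psi\ge0$ on $\R^q$, with fixed first-order oracles, having the following properties. Each $\psi$ vanishes at a point of $[-1,1]^q$ and has subgradients of $\ell_1$ norm at most $1$. If a method makes at most $T-1$ calls and, for each $\psi$, returns a point with $\psi<16^{-\nu}/2$ with probability at least $1/2$, then $T\ge q\nu/4$.
\end{lemma}

\begin{IEEEproof}
Take independent uniform signs $\eta_{ji}$, $1\le j\le\nu$, $1\le i\le q$. Put $z^0=0$, $z_i^j=z_i^{j-1}+4^{-j}\eta_{ji}$, and
\begin{align*}
\pi_{ji}(x)&=\tfrac12 16^{-j}-4^{-j}\eta_{ji}(x_i-z_i^{j-1}),\\
\bar\pi_{ji}(x)&=\tfrac12 16^{-j}+4^{-j}|x_i-z_i^{j-1}| .
\end{align*}
Let $\psi$ be the maximum of $0$ and all $\pi_{ji}$. Since $\eta_{ji}(z_i^\nu-z_i^{j-1})\ge\frac23 4^{-j}$, we have $\psi(z^\nu)=0$. Also $\pi_{ji}\le\bar\pi_{ji}$, and $\bar\pi_{j+1,i}\le\bar\pi_{ji}$ because $\frac1{32}+\frac14\le\frac12$. The oracle returns the value and gradient of the first maximal piece, with $0$ first and the rest in lexicographic order.

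We simulate this oracle while revealing, in each coordinate, an initial segment of the signs. At a query $x$ the candidates are $0$, the revealed pieces, and $\bar\pi_{ji}$ for the first hidden sign in each coordinate. Pick the candidate that is largest at $x$, breaking ties in the same order.

If it is $0$ or a revealed piece, it is the oracle's answer. Indeed, every hidden piece is bounded by a candidate that does not come after it. Otherwise reveal the corresponding sign and repeat. With conditional probability at least $1/2$ we then have $\pi_{ji}(x)=\bar\pi_{ji}(x)$, and the query is answered. So each query reveals at most two signs on average.

Treat the output as one more query. If a sign is still hidden afterwards, then $\psi\ge16^{-\nu}/2$ at the output. Hence success requires all $q\nu$ signs to be revealed, and $q\nu/2\le2T$.
\end{IEEEproof}

We also use the restricted invertibility theorem of Spielman and Srivastava \cite{SpSr} in the following form. If $v_1,\dots,v_k\in\R^l$ and $\sum v_iv_i^\top=\Id$, then some $\lfloor l/4\rfloor$ of these vectors have Gram matrix $\succeq\frac{l}{4k}\Id$. For $l<4$ the longest vector alone has this property. So in all cases it holds for some $q\ge l/8$ of the vectors.

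\begin{theorem}\label{optimal}
There are absolute constants $C,c>0$ such that, in any run of Algorithm \ref{alg} and for every nonempty $\G\subseteq\{\xi:|\xi|\le L\}$,
$$\big|\{i\in[N]:\xi_i\in\G\}\big|\le C\,\Lambda\big(\kappa(L)\big)^2\;\mathcal C(\G,c\e).$$
\end{theorem}

\begin{IEEEproof}
Let $S$ be the set on the left, and assume $k=|S|\ge1$. Put $\kappa=\kappa(L)$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Gamma=\sum_{i\in S}\xi_i\xi_i^\top$. The numbers $y_l=32R^2\mu_l/(k\e^2)$ are at most $\kappa$, and at most $k$ of them are nonzero.

Choose an absolute constant $\bar y\in(0,1]$ so small that the terms with $y_l\le\bar y$ contribute at most $k/2$ to the right side of (\ref{spectral}). Then
\begin{equation}\label{large}
k\le C\Lambda(\kappa)\sum_{l:\,y_l>\bar y}\ln(1+y_l).
\end{equation}
Put $c=\sqrt{\bar y}/400$ and $T=\mathcal C(\G,c\e)$.

Fix $l$ with $y_l>\bar y$. Project the $\xi_i$, $i\in S$, onto the span of the first $l$ eigenvectors of $\Gamma$, and multiply them by $\Gamma^{-1/2}$ on that span. Restricted invertibility applies to the resulting vectors. It yields $q\in[l/8,l]$ of the $\xi_i$, taken as the rows of a matrix $G$, with
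$$GG^\top\succeq\frac{l\mu_l}{4k}\Id .$$
Therefore $G\X$ contains the cube $[-\tau,\tau]^q$, where
$$\tau=R\sqrt{\mu_l/(4k)}=\e\sqrt{y_l/128}.$$

Let $\nu=1+\lfloor\log_{256}(y_l/\bar y)\rfloor$. Then $c\e<\tau16^{-\nu}/2$ and $\ln(1+y_l)\le7\nu$. For $\psi$ from Lemma \ref{cube}, the functions $\tau\psi(Gx/\tau)$ have subgradients in $\mathrm{conv}(\G\cup-\G)$ and minimum $0$ on $\X$. So $T\ge q\nu/4\ge l\nu/32$, which gives
$$l\le32T,\qquad\ln(1+y_l)\le224T/l .$$
The sum in (\ref{large}) is thus at most
$$\int_0^{224T}\!\min\Big\{\ln(e^e+\kappa),\frac{224T}{u}\Big\}du=224T\big(1+\Lambda(\kappa)\big).$$
Since $\Lambda\ge1$, the theorem follows.
\end{IEEEproof}

Conversely, apply any method to the functions whose subgradients all lie in a symmetric convex set $\G$. Then every call counts towards $\G$, and in the worst case there are at least $\mathcal C(\G,\e)-1$ calls. So only the factor $C\Lambda^2$ and the constant $c$ in Theorem \ref{optimal} can be improved.

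\section{Several Constraints and the Dual Solution}

Return to a general prox setup with $\gamma>0$, and let $g=\max_{1\le j\le\mathcal M}g_j$ with convex $g_j$. At a step $i\in J$ the oracle returns a subgradient of some $g_{j(i)}$ with $g_{j(i)}(x^i)=g(x^i)$. Put $g_0=f$, and let $N_j$ be the number of subgradients of $g_j$ that the method uses. The dual function is
$$\varphi(\lambda)=\inf_{x\in\X}\Big\{f(x)+\sum_{j=1}^{\mathcal M}\lambda_jg_j(x)\Big\},\qquad\lambda\ge0 .$$
The multipliers below are formed as in \cite{Bayandina}, \cite{BDGST}.

\begin{theorem}
For every $j=0,\dots,\mathcal M$, suppose the subgradients of $g_j$ returned by the oracle lie in a set $\G_j\subseteq\{\xi:|\xi|\le L_j\}$ contained in a subspace of dimension $r_j\ge1$. Then
$$N_j\le1+Cr_j\ln\big(1+\kappa(L_j)/r_j\big)\quad\text{for all }j .$$
In the setup of Section V, also
$$N_j\le1+C\Lambda\big(\kappa(L_j)\big)^2\,\mathcal C(\G_j,c\e)\quad\text{for all }j .$$
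If $d\le\Theta_0^2$ on all of $\X$, then the multipliers
$$\bar\lambda_j=\sum_{i\in J,\ j(i)=j}h_i\Big/\sum_{i\in I}h_i$$
satisfy $f(\bar x)-\varphi(\bar\lambda)\le\e$.
\end{theorem}

\begin{IEEEproof}
The two counts are Theorems \ref{subsets}(a) and \ref{optimal}, with $1$ added for the last call. If $d\le\Theta_0^2$ on $\X$, then $K_0=\X$, and for every $x\in\X$,
$$\e>\sum_{i\in I}h_i\big(f(x^i)-f(x)\big)+\sum_{i\in J}h_i\big(\e-g_{j(i)}(x)\big).$$
Rearranging, dividing by $\sum_{i\in I}h_i$ and using convexity gives $f(\bar x)<\e+f(x)+\sum_j\bar\lambda_jg_j(x)$. It remains to take the infimum over $x$.
\end{IEEEproof}

The bound on $N_j$ depends neither on $\mathcal M$ nor on the other functions, and the method is not told $r_j$, $L_j$ or $\G_j$. For example, one hard constraint may force order $\e^{-2}$ steps in total. Every function that depends on only $r$ linear forms is still asked for only $O(r\ln(1/\e))$ subgradients. As in \cite{Bayandina}, the value of $g$ is read at every step.

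\section{Conclusion}

The harmonic mean bound for switching MD can be kept almost exactly while a second harmonic mean, of dilated norms, is controlled in the same run. This extends its guarantee from balls to arbitrary sets of subgradients, and on the Euclidean ball the resulting counts are nearly optimal for all sets at once. We do not know whether the double logarithms can be removed, whether Theorem \ref{optimal} has an analogue for non-Euclidean setups, or whether the same bounds can be reached with steps as cheap as those of MD.

\end{document}
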